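# THE SMALLEST POOL FOR AN EXACTLY I.I.D. IMPORTANCE RESAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** In sampling/importance resampling, $m$ values are selected from a pool of $M$ independent variates and are then treated as a random sample from a target density. We ask how large the pool must be for this to be exactly true, when the resampling step may use the normalized importance weights and their distribution. For every $m$ the answer is $M=\lceil m\rho\rceil$, where $\rho=\sup_{0<p<1}\ln L(p)/\ln p$ and $L$ is the Lorenz curve of the weight. An explicit algorithm attains this size without replacement, and allowing duplicates does not lower it. The constant $\rho$ is finite if and only if the weight is bounded above and has a finite moment of some negative order. We also (a) find the smallest pool for independent draws from different targets whose weights are nondecreasing in a common statistic, and (b) show that any joint distribution can be resampled exactly if the constants $\rho$ of its successive conditional distributions sum to at most $M$.

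**Key words and phrases:** Coupling, exact sampling, importance weight, Lorenz curve, pool size, resampling without replacement.

## 1. Introduction

The sampling/importance resampling (SIR) algorithm of Rubin (1987) generates a pool of $M$ variates from a density $h$ and selects $m$ of them. The selected values stand in for an independent and identically distributed (i.i.d.) sample from a target $f$. Li (2007) measured the dependence in the resample by its number of duplicates, and chose $M$ to keep that number small as $m\to\infty$. He found that, with tight resampling, $M=O(m)$ is possible precisely when the importance weight is bounded above.

Removing duplicates is only a means to independence. It is therefore natural to ask for the end itself: *for which $M$ does the pool contain $m$ values that are exactly i.i.d. from $f$?*

Work on pools of fixed size has mostly concerned approximation. Block and Polyanskiy (2023), Shin, Pang and Jun (2026), and Kurennoy, Yarullin and Reid (2026) bounded the error of one selected value. Thams, Saengkyongam, Pfister and Peters (2023) justified tests based on resamples of size $o(\sqrt M)$. Rejection sampling is exact, but the number of candidates it uses is random and unbounded. Jiang, Austern, Dobriban and Klusowski (2026) studied the cost of $m$ exact outputs in that sequential setting.

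Two earlier results are closer to our question. First, the auction theorem of Border (1991) settles $m=1$: a value with density $f$ can be selected from $M$ candidates if and only if $f(B)\ge h(B)^M$ for all sets $B$. Hart and Reny (2015) restated this through the convex order, and the extension to several winners by Che, Kim and Mierendorff (2013) prescribes individual selection probabilities rather than a joint distribution. Second, for a *single* set $B$ and $m\le M$, the inequality $f(B)^m\ge h(B)^M$ is the criterion for the two binomial counts of points outside $B$ to be stochastically ordered (Proschan and Sethuraman (1976), Klenke and Mattner (2010)).

We show that if this inequality holds for every $B$, then one coupling serves all $B$ at once, and we construct it. The smallest pool has size $\lceil m\rho\rceil$, for a constant $\rho$ determined by the distribution of the weight. Applying Border's theorem to $m$ disjoint blocks gives only $m\lceil\rho\rceil$. If $\rho=1.01$ and $m=1{,}000$, blocks discard $1{,}000$ candidates where $10$ suffice. The difficulty is that, when $M/m$ is not an integer, the outputs must compete for the same candidates and still be independent.

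Section 2 describes the algorithm. Section 3 gives the smallest pool size and extends it to unequal and dependent targets. Examples are computed in Section 4, and Section 5 concludes. Proofs are collected in the appendix.

## 2. Exact Resampling Algorithm

Let $f$ and $h$ be densities with respect to a $\sigma$-finite measure on $\mathbb R^d$. We assume that $h>0$ wherever $f>0$, and that $h$ is not a point mass. We write $f(B)$ and $h(B)$ for the probabilities of a Borel set $B$. The pool $X_1,\dots,X_M$ is i.i.d. from $h$, and $X$ denotes a generic candidate. The weight $\omega=f/h$ is normalized, so that $\mathrm E\,\omega(X)=1$.

A *resampling rule* chooses indices $I_1,\dots,I_m$ using the pool and independent random numbers, and returns $Y_j=X_{I_j}$. The rule may depend on $f$ and $h$. It is *without replacement* if the indices are distinct, and *exact* if $Y_1,\dots,Y_m$ are i.i.d. from $f$.

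The usual SIR step makes the expected number of copies of $X_i$ proportional to $\omega(X_i)$. For positive weights, a randomly chosen output then has density
$$f(x)\,\mathrm E\,\frac{M}{\omega(x)+\omega(X_2)+\cdots+\omega(X_M)}.$$
The second factor is strictly decreasing in $\omega(x)$, so this step cannot be exact unless $f=h$. A different step is needed.

Let $\xi_u$ be the $u$-th quantile of $\omega(X)$, with $\xi_1$ its essential supremum. Define
$$L(p)=\int_0^p\xi_u\,du,\qquad \rho=\rho(f,h)=\sup_{0<p<1}\frac{\ln L(p)}{\ln p}\in[1,\infty].\tag{1}$$
Thus $r\ge\rho$ means that $L(p)\ge p^r$ for all $p$. Since $f(B)\ge L(h(B))$, this implies $f(B)\ge h(B)^r$ for all $B$.

Write $\mathrm{Exp}(r)$ for the exponential distribution with rate $r$. A variable $T$, generated from $X$ and fresh random numbers, is called an *$r$-label* if
$$T\sim\mathrm{Exp}(1)\quad\text{and}\quad \mathrm E\{re^{-(r-1)T}\mid X\}=\omega(X).\tag{2}$$
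In words, reweighting $T$ from $\mathrm{Exp}(1)$ to $\mathrm{Exp}(r)$ reweights $X$ from $h$ to $f$.

**Lemma 1.** *If $\rho\le r<\infty$, an $r$-label can be generated from the value $\omega(X)$ and the quantile function $\xi$.*

The construction, a martingale coupling of Jourdain and Margheriti (2020), is given in Appendix A.1. For $M\ge m\rho$, our algorithm is as follows.

**Step 1.** (Sampling Step) Generate the pool. Independently give each $X_i$ an $(M/m)$-label $T_i$.

**Step 2.** (Selection Step) For $k=m,m-1,\dots,1$, move the candidate with the smallest label, $\tau$ say, from the pool to the resample. If $k>1$, replace every remaining label by
$$T_i\leftarrow\Big(1-\frac1k\Big)(T_i-\tau)+B_iE_i,\tag{3}$$
using fresh independent variables $B_i\sim\mathrm{Bernoulli}(1/k)$ and $E_i\sim\mathrm{Exp}(1)$.

**Step 3.** (Shuffling Step) Return the selected candidates in random order.

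Update (3) is one step of the exponential autoregression of Gaver and Lewis (1980). The common shift and rescaling preserve order, so only labels with $B_i=1$ need to be repositioned. The expected total number of these is at most $m+(M-m)\ln m$.

## 3. Relation between $M$ and $m$

The following theorem is proved in Appendix A.2.

**Theorem 1.** *For any positive integers $m$ and $M$, the following are equivalent.*

(a) *There is an exact resampling rule, with duplicates allowed.*

(b) *$f(B)^m\ge h(B)^M$ for every Borel set $B$.*

(c) *$M\ge m\rho$.*

(d) *There is an exact resampling rule without replacement.*

*When they hold, the algorithm of Section 2 is exact.*

Condition (b) records an obvious obstruction: if the whole pool lies in $B$, so does the whole resample. The theorem says that there is no other obstruction. The next three corollaries are proved in Appendix A.3.

**Corollary 1.** *We have $\rho\ge\xi_1$. Moreover, $\rho<\infty$ if and only if $\omega(X)$ is bounded above and $\mathrm E\,\omega(X)^{-\epsilon}<\infty$ for some $\epsilon>0$.*

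The duplicate criterion is governed by the right tail of the weight. Exactness involves the left tail as well, because the pool may consist entirely of poor candidates. With bounds on both tails, the distribution of the weight need not be known.

**Corollary 2.** *Let $0<c_1<1<c_2<\infty$, and put*
$$p_0=\frac{c_2-1}{c_2-c_1},\qquad r_0=1+\frac{\ln c_1}{\ln p_0}.$$
*If $M\ge mr_0$, a single rule without replacement, using only $c_1$, $c_2$ and the observed normalized weights, is exact for all pairs $(f,h)$ with $c_1\le\omega\le c_2$. If $M<mr_0$, some such pair has no exact rule.*

If $M<m\rho$, and in particular if the weight is unbounded, exact independence can still be kept at the price of a marginal error.

**Corollary 3.** *Let $M\ge m$, with no condition on the weight. Among the densities $g$ for which some rule returns an i.i.d. sample of size $m$ from $g$, the smallest total variation distance from $f$ is*
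$$\delta=\max_{0\le p\le1}\{p^{M/m}-L(p)\}.$$
*It is attained by a rule without replacement.*

One pool may also have to serve several targets, for instance a family of tempered posteriors. When the targets rank the candidates in the same way, the smallest pool can again be identified.

**Theorem 2.** *Let $f_j=\omega_jh$, $j=1,\dots,m$, be densities whose weights $\omega_j$ are nondecreasing functions of one real statistic $S(x)$. Let $L_j$ be their Lorenz curves. There is a rule without replacement that returns independent $Y_j\sim f_j$ if and only if*
$$\prod_{j=1}^mL_j(p)\ge p^M\quad\text{for all }p\in[0,1].\tag{4}$$

Without any common ranking, and even without independence, the costs $\rho$ can be added before rounding.

**Theorem 3.** *Let $(Y_1,\dots,Y_m)$ have conditional densities $f_j(\cdot\mid y_1,\dots,y_{j-1})$ that vanish wherever $h$ does. Suppose that there are measurable functions $r_j$ with*
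$$\rho\big(f_j(\cdot\mid y_1,\dots,y_{j-1}),h\big)\le r_j(y_1,\dots,y_{j-1})$$
*and $\sum_{j=1}^m r_j(Y_1,\dots,Y_{j-1})\le M$ almost surely. Then some rule without replacement returns a vector with exactly this joint distribution.*

The bound cannot be improved in general. If $h$ is $\mathrm{Exp}(1)$ and the $Y_j$ are independent $\mathrm{Exp}(r_j)$ with $r_j\ge1$, then $L_j(p)=p^{r_j}$, and (4) requires $M\ge\sum r_j$. Theorems 2 and 3 are existence results, proved in Appendices A.4 and A.5.

## 4. Numerical Values of $M$

By (1), finding $M$ is a one-dimensional maximization with no tuning constants. In several cases it has a closed form.

**Normal densities.** Let $f=N(0,I_d)$ and $h=N(0,\sigma^2I_d)$, with $\sigma>1$. Then
$$\rho=\sigma^{\max(d,2)}.\tag{5}$$
To see this, let $H$ be the cumulative hazard of the gamma distribution with shape $a=d/2$ and unit scale. The weight decreases in $|x|$, so $\rho=\sup_{t>0}H(\sigma^2t)/H(t)$. Also,
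$$\frac1{H'(t)}=\int_0^\infty(1+u/t)^{a-1}e^{-u}\,du.$$
If $a\ge1$, then $H'(t)/t^{a-1}$ is nonincreasing. The ratio is therefore at most $\sigma^{2a}$, which is its limit at $0$. If $a=1/2$, then $H'$ decreases to $1$. The ratio is then at most $\sigma^2$, which is its limit at infinity.

In particular, for all $m\le M$, *a random sample of size $M$ from $N(0,M)$ contains a random sample of size $m$ from $N(0,m)$.*

For $d\ge2$, (5) gives $\rho=\xi_1$. The fixed pool size is then the mean number $m\xi_1$ of candidates used by rejection sampling, rounded up. For $d=5$, $\sigma=1.1$ and $m=1{,}000$, it is $1{,}611$, against $2{,}000$ for disjoint blocks. By contrast, a Student $t$ proposal for a normal target gives a bounded weight with no negative moment, so no finite pool is exact.

**Beta weights.** Let $\omega(X)=(1+\theta)W$, with $W\sim\mathrm{Beta}(1,\theta)$ and $\theta\ge1$. Then $\rho=1+\theta$.

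Indeed, for uniform $U$, the variable $U^\theta$ has the same mean as $W$ and has Lorenz curve $p^{1+\theta}$. For $\theta=1$ the two distributions agree. For $\theta>1$ their density ratio, $\theta^2x^{1-1/\theta}(1-x)^{\theta-1}$, is log-concave and vanishes at both ends. Hence the $u$-th quantile of $W$ minus $u^\theta$ is first positive and then negative, with integral zero. This gives $L(p)\ge p^{1+\theta}$, and Corollary 1 gives $\rho\ge1+\theta$.

Table 1 compares the result with formulas (6) and (8) of Li (2007), which aim at no duplicates with probability $0.95$.

Table 1. Pool sizes for $m=1{,}000$

| Weight | Smallest exact pool | Li's (6) | Li's (8) |
|---|---|---|---|
| Beta(1, 1) | 2000 | 2043 | 2088 |
| Beta(1, 2) | 3000 | 3065 | 3123 |
| Beta(1, 5) | 6000 | 6109 | 5638 |
| Beta(1, 10) | 11000 | 11159 | 7970 |
| Beta(1, 20) | 21000 | 21229 | 9928 |

In the first two rows, exactness needs fewer candidates than either duplicate rule. Since $\rho$ is an integer throughout the table, disjoint blocks also attain these values.

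**Weights bounded on both sides.** Let $0.01\le\omega\le3$ and $m=1{,}000$. Li's condition for excluding duplicates with certainty, $M\ge1+(m-1)c_2/c_1$, gives $299{,}701$. With normalized weights, Corollary 2 gives an exactly i.i.d. resample without replacement from $12{,}453$ candidates.

## 5. Conclusion

A pool contains an exact random sample of size $m$ from the target if and only if $M/m\ge\rho$. Thus the common practice of fixing the ratio $M/m$ has an exact counterpart at every sample size, provided that the resampling step is changed and $\rho$ is finite.

The method needs normalized weights, and this requirement cannot simply be dropped. Suppose a rule sees only unnormalized weights, equal to $2$ with unknown probability $p$ and to $1$ otherwise. The chance that $Y_1$ has weight $2$ is then a polynomial in $p$, whereas the target probability is $2p/(1+p)$. We have not obtained efficient algorithms for Theorems 2 and 3.

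## Appendix. Proofs

For a real variable $W$ with distribution function $F$, a *uniform rank* of $W$ is a variable $U$ drawn uniformly from $[F(W-),F(W)]$. It is uniform on $(0,1)$, and $W$ is almost surely the $U$-th quantile of $F$.

### A.1. Proof of Lemma 1

Let $U$ be a uniform rank of $\omega(X)$, and put $v(u)=ru^{r-1}$. Define
$$\Psi_+(u)=\int_0^u\{\xi_s-v(s)\}_+\,ds,\qquad \Psi_-(u)=\int_0^u\{v(s)-\xi_s\}_+\,ds.$$
Then $\Psi_+(u)-\Psi_-(u)=L(u)-u^r\ge0$, with equality at $u=1$.

For $0<t<\Psi_+(1)$, let $u_\pm(t)=\min\{u:\Psi_\pm(u)\ge t\}$. These maps are one-to-one, carry Lebesgue measure to $d\Psi_\pm$, and satisfy $u_+\le u_-$. Hence, for almost every $t$,
$$v(u_+)<\xi_{u_+}\le\xi_{u_-}<v(u_-).$$
Almost every $u$ with $\xi_u\ne v(u)$ belongs to exactly one such pair. Call its partner $u^*$.

Given $U=u$ with a partner, set $U'=u^*$ with probability
$$\frac{\xi_u-v(u)}{v(u^*)-v(u)}\in(0,1).$$
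In all other cases set $U'=U$. Then $\mathrm E\{v(U')\mid X,U\}=\xi_U=\omega(X)$. The mass moved between $u_+(t)$ and $u_-(t)$ is $dt/\{v(u_-)-v(u_+)\}$ in each direction, so $U'$ is uniform. Thus $T=-\ln U'$ satisfies (2). ∎

### A.2. Proof of Theorem 1

Clearly (d) implies (a). Under (a), the event that all $X_i$ lie in $B$ is contained in the event that all $Y_j$ do. This gives (b).

Assume (b), and put $r=M/m$. Choose $B$ with $0<h(B)<1$. Passing to its complement if necessary, we may assume $f(B)\le h(B)$. Then (b) forces $r\ge1$.

For $0<p<1$, let $p_-=h(\omega<\xi_p)$ and $p_+=h(\omega\le\xi_p)$, so that $p_-\le p\le p_+$. These two sets have $f$-probabilities $L(p_-)$ and $L(p_+)$, so $L(p_\pm)\ge p_\pm^r$. On $[p_-,p_+]$ the function $L$ is affine and $u^r$ is convex. Hence $L(p)\ge p^r$, which is (c).

It remains to show that the algorithm is exact under (c). We use two facts.

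*Transfer.* Let $(Z_i,T_i)$ be i.i.d. pairs with $T_i\sim\mathrm{Exp}(1)$ and $\mathrm E\{re^{-(r-1)T_i}\mid Z_i\}=w(Z_i)$. Suppose distinct indices $I_1,\dots,I_k$ are chosen using only the $T_i$ and independent random numbers, and that the $T_{I_j}$ are i.i.d. $\mathrm{Exp}(r)$. Then the $Z_{I_j}$ are i.i.d. with density $w$ relative to the law of $Z_1$.

To prove this, let $\kappa(t,\cdot)$ be the law of $Z_1$ given $T_1=t$. Given all labels and indices, the $Z_i$ are independent with laws $\kappa(T_i,\cdot)$. Therefore
$$\Pr(Z_{I_j}\in A_j\text{ for all }j)=\mathrm E\prod_j\kappa(T_{I_j},A_j)=\prod_j\mathrm E\{w(Z_1)1(Z_1\in A_j)\}.$$

*Relabelling.* Let $T'=aT+BE$, where $0\le a\le1$, $T,E\sim\mathrm{Exp}(1)$, $B\sim\mathrm{Bernoulli}(1-a)$, and the three variables are independent. For $\lambda\ge0$ we have $\mathrm E\,e^{-\lambda BE}=(1+a\lambda)/(1+\lambda)$. Hence
$$\mathrm E\{(1+\lambda)e^{-\lambda T'}\mid T\}=(1+a\lambda)e^{-a\lambda T}.\tag{6}$$
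Taking expectations shows that $T'\sim\mathrm{Exp}(1)$.

Now put $D=M-m$ and $r_k=1+D/k$. We prove the following claim by induction on $k$.

*If Step 2 is started at stage $k$ with $D+k$ i.i.d. $\mathrm{Exp}(1)$ labels, then the starting labels of the $k$ selected candidates, in random order, are i.i.d. $\mathrm{Exp}(r_k)$.*

The smallest label $\tau$ is exponential with rate $D+k=kr_k$. This proves the claim for $k=1$.

For $k>1$, the remaining residuals $Z_i=T_i-\tau$ are i.i.d. $\mathrm{Exp}(1)$ and independent of $\tau$. Apply (6) with $a=(k-1)/k$ and $\lambda=D/(k-1)$, so that $a\lambda=D/k$. The new labels $T_i'$ in (3) are i.i.d. $\mathrm{Exp}(1)$, and
$$\mathrm E\{r_{k-1}e^{-(r_{k-1}-1)T_i'}\mid Z_i\}=r_ke^{-(r_k-1)Z_i}.$$
All later selections use only the $T_i'$ and fresh random numbers. By the induction hypothesis and transfer, the $k-1$ selected residuals, in random order, are i.i.d. $\mathrm{Exp}(r_k)$. They are also independent of $\tau$.

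The selected starting labels thus consist of an $\mathrm{Exp}(kr_k)$ minimum and $k-1$ values exceeding it by independent $\mathrm{Exp}(r_k)$ amounts. By lack of memory, this is the law of an unordered $\mathrm{Exp}(r_k)$ sample of size $k$. The claim follows.

Finally, $r_m=M/m$. The claim for $k=m$, followed by transfer with $Z_i=X_i$, shows that the output is i.i.d. from $f$. ∎

### A.3. Proofs of the Corollaries

*Corollary 1.* As $p\to1$, $\{1-L(p)\}/(1-p)\to\xi_1$. The ratio in (1) has the same limit, so $\rho\ge\xi_1$.

If $\Pr\{\omega(X)=0\}>0$, then $\rho$ and all negative moments are infinite. Otherwise the ratio is continuous on $(0,1)$. Since
$$(p/2)\xi_{p/2}\le L(p)\le p\xi_p,$$
it is bounded near $0$ if and only if $\xi_p\ge p^C$ for some $C>0$ and all small $p$. That bound makes $\int_0^1\xi_p^{-\epsilon}dp$ finite for $\epsilon<1/C$. The converse follows from $p\xi_p^{-\epsilon}\le\mathrm E\,\omega(X)^{-\epsilon}$. ∎

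*Corollary 2.* Given $X$, draw $U$ uniformly from $(0,p_0)$ with probability $\{c_2-\omega(X)\}/(c_2-c_1)$, and otherwise uniformly from $(p_0,1)$. Since $\mathrm E\,\omega(X)=1$, the variable $U$ is uniform on $(0,1)$.

The averages of $r_0u^{r_0-1}$ over the two intervals are $p_0^{r_0-1}=c_1$ and $(1-c_1p_0)/(1-p_0)=c_2$. Hence $-\ln U$ is an $r_0$-label. By (6) with $a=(r_0-1)/(M/m-1)$, it can be converted to an $(M/m)$-label, and the algorithm applies.

For the converse, let $\omega=c_1$ on a set $B$ with $h(B)=p_0$, and $\omega=c_2$ elsewhere. Then $f(B)=h(B)^{r_0}$, so (b) fails when $M<mr_0$. ∎

*Corollary 3.* Put $r=M/m$. Any attainable $g$ satisfies $g(B)\ge h(B)^r$. Its distance from $f$ is therefore at least $\sup_B\{h(B)^r-f(B)\}$. This is at least $\delta$, by the argument with $p_\pm$ in A.2.

Let $\varphi$ be the least concave majorant of $p^r-L(p)$ on $[0,1]$. It vanishes at both ends and has maximum $\delta$. Put $L^*=L+\varphi$, so that $L^*(p)\ge p^r$.

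At an interior point where equality holds, the tangent to $p^r$ supports $L^*$. Near any other interior point, $\varphi$ is affine and $L^*$ is convex. A continuous function with a local supporting line at every interior point is convex. So $L^*$ is convex and, being nonnegative with $L^*(0)=0$, nondecreasing.

With $U$ a uniform rank of $\omega(X)$, define the probability measure
$$g(B)=\mathrm E\{(L^*)'(U)1(X\in B)\}.$$
Then $g(B)\ge L^*(h(B))\ge h(B)^r$, so Theorem 1 applies to $g$. Also $g(B)-f(B)\le\int_0^1(\varphi')_+=\delta$ for every $B$. ∎

### A.4. Proof of Theorem 2

We use Theorem 11 of Strassen (1965) in the following form. Let $P$ and $Q$ be probability measures on Polish spaces, and let $R$ be a closed relation. They have a coupling concentrated on $R$ if
$$P(A)\le Q\{y:(x,y)\in R\text{ for some }x\in A\}$$
for every compact $A$.

For a set $A$ of $M$-tuples, let $\partial A$ be the set of $m$-tuples formed, in any order, from distinct coordinates of a member of $A$. By Strassen's theorem, a rule without replacement having the law of $(Y_1,\dots,Y_m)$ exists if
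$$\Pr\{(X_1,\dots,X_M)\in A\}\le\Pr\{(Y_1,\dots,Y_m)\in\partial A\}\tag{7}$$
for all compact $A$. The rule draws the indices from their conditional law given the pool.

[Necessity] We have $M\ge m$, and $\prod_jf_j(B)\ge h(B)^M$ for all $B$. Taking $B=\{S<t\}$ and $B=\{S\le t\}$ gives (4) at the corresponding values $p=h(B)$. Between these two values each $L_j$ is affine, so $(\prod_jL_j)^{1/m}$ is concave, while $p^{M/m}$ is convex. Thus (4) holds everywhere.

[Sufficiency] Since $L_j(p)\le p$, (4) gives $D=M-m\ge0$. Let $U_i$ be independent uniform ranks of the $S(X_i)$. Then $\omega_j(X_i)=L_j'(U_i)$ almost surely. By the conditioning used for transfer in A.2, it suffices to select from $U=(U_1,\dots,U_M)$ a vector $V$ whose coordinates $V_j$ are independent with distribution functions $L_j$.

*Coupling the order statistics.* Put $\Lambda_j(t)=-\ln L_j(e^{-t})-t$. These functions are continuous and vanish at $0$. They are nondecreasing, because $L_j(p)/p$ is nondecreasing. By (4), their sum satisfies $\Lambda(t)\le Dt$.

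Represent $-\ln V_j$ as the minimum of an $\mathrm{Exp}(1)$ variable and the first point of a Poisson process with mean function $\Lambda_j$, all independent. If $D>0$, move every Poisson point from $t$ to $\Lambda(t)/D\le t$. If $D=0$, there are no points to move. This produces independent lifetimes $W_j\le-\ln V_j$ with hazard rates $1+\lambda_j(t)$, where $\lambda_j\ge0$ and $\sum_j\lambda_j\le D$.

After $k$ of these lifetimes have ended, the total hazard is at most $m-k+D=M-k$. Given the past, the next spacing is therefore stochastically at least $\mathrm{Exp}(M-k)$. The corresponding spacings of the $-\ln U_i$ are independent and exactly $\mathrm{Exp}(M-k)$. Coupling the spacings one at a time, we may assume that
$$\text{the $j$-th largest coordinate of $V$ is at most that of $U$, for }j=1,\dots,m.\tag{8}$$

*From order to containment.* Fix a compact $A\subset[0,1]^M$. Divide $[0,1]$ into $N$ equal cells, numbered from left to right, and let $c(x)$ be the set of cells occupied by a tuple $x$. With probability tending to one as $N\to\infty$, $|c(U)|=M$ and $|c(V)|=m$.

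Let $\mathcal A$ be the family of $M$-element sets $c(x)$ with $x\in A$, and let $\partial\mathcal A$ be the family of their $m$-element subsets. For an $m$-element set $J$, put $\pi(J)=\Pr\{c(V)=J\}$. The densities $L_j'$ are nondecreasing, so replacing an element of $J$ by a smaller one outside $J$ cannot increase $\pi(J)$.

We now use the shifts from the proof of the Kruskal–Katona theorem (see Frankl (1987)). For $a<b$, the shift $C_{ab}$ replaces $b$ by $a$ in each member containing $b$ but not $a$, unless the result is already in the family. It preserves the size of a family and satisfies $\partial C_{ab}\mathcal A\subset C_{ab}\partial\mathcal A$. The inclusion is standard for deletion of one element, and follows in general by iteration.

Finitely many shifts therefore produce a family $\mathcal A^*$, fixed by all shifts, such that
$$|\mathcal A^*|=|\mathcal A|,\qquad\pi(\partial\mathcal A^*)\le\pi(\partial\mathcal A).$$
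By the same inclusion, $\partial\mathcal A^*$ is fixed by all shifts. It is thus closed under lowering the sorted elements of a member. By (8), if $c(U)\in\mathcal A^*$ and $|c(V)|=m$, then $c(V)\in\partial\mathcal A^*$.

All $M$-element sets are equally likely values of $c(U)$. Consequently
$$\Pr(U\in A)\le\Pr\{c(U)\in\mathcal A^*\}+o(1)\le\pi(\partial\mathcal A^*)+o(1)\le\pi(\partial\mathcal A)+o(1).$$
If $c(V)\in\partial\mathcal A$, then $V$ is within $1/N$ of the compact set $\partial A$ in the maximum norm. Letting $N\to\infty$ proves (7) for $U$ and $V$. ∎

### A.5. Proof of Theorem 3

We verify (7) by extending its left side to pools of fractional size.

Call a Borel family $K$ of finite tuples *hereditary* if it is closed under reordering and deleting coordinates. For a tuple $y$, the family $K_y=\{x:(y,x)\in K\}$ is hereditary, and it is nonempty exactly when $y\in K$. Let $q(K)$ be the $h$-probability of the set of one-element tuples in $K$.

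Put $\Phi_0(K)=1(K\ne\emptyset)$. For $s=n+\theta$, with $n\ge0$ an integer and $0<\theta\le1$, put
$$\Phi_s(K)=\mathrm E\{q(K_{X_1,\dots,X_n})^\theta\}.$$
For integer $s$, this equals $\Pr\{(X_1,\dots,X_s)\in K\}$. Moreover,
$$\Phi_{s+1}(K)=\mathrm E\,\Phi_s(K_X)\quad(s\ge0),\qquad\Phi_s(K)\le q(K)^s\quad(s>0).\tag{9}$$
The inequality holds because $q(K_{x_1,\dots,x_n})$ is at most $q(K)$, and is zero unless every $(x_i)$ belongs to $K$.

**Lemma 2.** *Suppose $r\ge1$, $f(B)\ge h(B)^r$ for all $B$, and $Y\sim f$. Then $\mathrm E\,\Phi_s(K_Y)\ge\Phi_{s+r}(K)$ for every $s\ge0$ and every hereditary $K$.*

*Proof.* For $s=0$, the left side is at least $q(K)^r$, and (9) applies.

Let $0<s\le1$, and write $e(x)=q(K_x)$. By (9), $\Phi_{s+r}(K)\le\mathrm E\,e(X)^{s+r-1}$. It therefore suffices to show
$$\mathrm E\,e(Y)^s\ge\mathrm E\,e(X)^{s+r-1}.\tag{10}$$
Let $U$ be a uniform rank of $-e(X)$, and put $V=rU^{r-1}$. Then
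$$\mathrm E\,e(Y)^s\ge\int_0^1h\{x:e(x)^s>t\}^r\,dt=\mathrm E\{Ve(X)^s\}.$$

Let $(X',V')$ be an independent copy of $(X,V)$, and let $J$ be the event $(X,X')\in K$. This event is symmetric in the two copies, and $\Pr(J\mid X,V)=e(X)$. On $J$, the variables $\psi=e(X)^{s-1}$ and $\psi'=e(X')^{s-1}$ are almost surely finite.

Both $V$ and $\psi$ are nondecreasing functions of $U$, so $V\psi+V'\psi'\ge V'\psi+V\psi'$ on $J$. By symmetry,
$$\mathrm E\{Ve(X)^s\}=\mathrm E(V\psi;J)\ge\mathrm E(V'\psi;J).$$
The integral of $V'$ over an event of probability $p$ is at least $p^r$. Hence $\mathrm E(V'1_J\mid X)\ge e(X)^r$, and (10) follows.

For $s>1$, use induction on $\lceil s\rceil$, with $X$ independent of $Y$. Since $(K_Y)_X=(K_X)_Y$, (9) gives
$$\mathrm E\,\Phi_s(K_Y)=\mathrm E\,\Phi_{s-1}((K_X)_Y)\ge\mathrm E\,\Phi_{s-1+r}(K_X)=\Phi_{s+r}(K).$$
This proves the lemma. ∎

Now fix a compact set $A$ of $M$-tuples, and let $K$ be the smallest hereditary family containing $A$. Its $m$-tuples form $\partial A$. Put
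$$s_j=M-\sum_{i\le j}r_i(Y_1,\dots,Y_{i-1})\ge0.$$
Both $s_j$ and $r_j$ are determined by $Y_1,\dots,Y_{j-1}$. Applying Lemma 2 conditionally on these variables gives
$$\mathrm E\,\Phi_{s_j}(K_{Y_1,\dots,Y_j})\ge\mathrm E\,\Phi_{s_{j-1}}(K_{Y_1,\dots,Y_{j-1}}).$$
Since $\Phi_s\le\Phi_0$ for every $s$, chaining these inequalities yields
$$\Pr\{(Y_1,\dots,Y_m)\in\partial A\}\ge\mathrm E\,\Phi_{s_m}(K_{Y_1,\dots,Y_m})\ge\Phi_M(K)\ge\Pr\{(X_1,\dots,X_M)\in A\}.$$
This is (7). ∎
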